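# Lossy Decompressors and the Power of a Second Pass

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper examines whether information loss helps a finite-state decompressor that may read its input more than once. Doty and Moser showed that lossy and information lossless decompressors reading their input once achieve the same optimal ratio on every infinite sequence. This equality is shown to fail already with two passes, and the largest possible factor between the two ratios is determined for every number of passes.

A single normal sequence is constructed on which, for every $k$, the optimal ratio of lossy $k$-pass finite-state decompressors is $1/k$, while the optimal ratio of lossless deterministic *two-way* finite-state decompressors is $1$. The factor $k$ cannot be exceeded on any sequence. For two-way machines, the lossy and lossless ratios of the sequence are $0$ and $1$. The lower bound holds even if every output of length $n$ is allowed $2^{o(n)}$ programs. By contrast, for every $\epsilon>0$, allowing $O(2^{\epsilon n})$ programs suffices to reach ratio $1/k+\epsilon$ with $k$ passes.

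## 1 Introduction

This paper asks when a decompressor benefits from having many programs for the same string. For one-way finite-state transducers (FSTs), the asymptotic answer is that it never does. Doty and Moser [6] showed that the optimal decompression ratio of an infinite sequence is the same for arbitrary FSTs as for *information lossless* (IL) FSTs, whose input can be recovered from their output and final state. Both ratios equal the finite-state dimension of the sequence [5, 15].

A modest way to strengthen the model, without adding memory, is to let the machine rewind its program. A *$k$-pass* FST reads its program $k$ times from left to right. A *two-way* FST moves freely over it. Deterministic two-way FSTs compute the regular functions, which are exactly the string functions definable in monadic second-order logic [7]. We consider two questions.

1. Does the equality of lossy and lossless ratios survive when the program may be reread? If not, how far apart can the two ratios be?

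2. How much information must be lost to gain an advantage? A machine with at most $2^m$ programs for each output of length $n$ may be said to lose $m$ bits. Would $O(\log n)$ bits, or $o(n)$ bits, be as good as unrestricted loss?

The main result of this paper answers both questions with one example. We give a probabilistic construction of a sequence $S$ with the following properties (Theorem 4.5).

- Every deterministic two-way FST that loses $o(n)$ bits needs programs of length $n-o(n)$ to print the first $n$ symbols of $S$.
- For every $k\geq1$ and $\epsilon>0$, some $k$-pass FST that loses at most $\epsilon n+O(1)$ bits prints these symbols from a program of length at most $(1/k+\epsilon)n$, for all large $n$.

Thus two passes with information loss can halve the program length on a sequence for which no lossless two-way machine gains anything. We also show that loss never gains more than a factor $k$ with $k$ passes. The worst-case factor is therefore exactly $k$, for both the limit inferior and the limit superior of the ratio (Theorem 4.6). The equality of Doty and Moser is the case $k=1$.

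Repetition alone does not explain the separation, since the lossless map $\pi\mapsto\pi\pi$ halves every square. Our sequence consists of repeated random material into which fresh symbols are inserted, with density zero but at all scales. A lossy machine is told by its program where the insertions are. A lossless machine obeys a Kraft inequality. We show that this forces its passes to print at fixed relative speeds wherever it is not exploiting a repetition. After a long insertion in the slower of two passes, that pass cannot catch up. There are two complications: the head may zigzag, and other passes may be exploiting a repetition in the meantime. Each is handled by an induction over the scales of the insertions.

The closest earlier work besides [6] is that of Sheinwald, Lempel, and Ziv [14]. They proved that one-way finite-state encoders and decoders achieve the same ratio, that two-way motion does not help an encoder, and that it does help a decoder on some sequences. Carton and Heiber [3] proved that two-way compressors cannot compress normal sequences. Jordon and Moser [9] gave a normal sequence on which two-way transducers with pebbles are better decompressors than FSTs. Kozachinskiy and Shen [10] extended the decompression characterization of finite-state dimension to finite-valued nondeterministic one-way machines. The separations in [14, 9] compare two-way machines with one-way machines. To our knowledge, lossy and lossless two-way decompressors have not previously been separated from each other.

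Several tools are borrowed. Crossing sequences are classical [8]. Lemma 4.1 adapts the finite-state Kraft inequality of [15], in the spectral form studied by Merhav [11], and uses the Markov chain construction of Shannon and Parry [12]. The path $z_H$ in §4 is modeled on words of minimal rank in the theory of codes [1]. Fixed head speeds are also used in lower bounds for oblivious multi-head gamblers [4]. There they result from the definition of the machine, whereas here they must be deduced from losslessness.

## 2 Preliminaries

### 2.1 Notation

We fix a finite alphabet $\Sigma$ of size $\sigma\geq2$, containing a symbol $0$. Strings belong to $\Sigma^*$ and sequences to $\Sigma^\infty$. The prefix of length $n$ of a sequence $S$ is $S\upharpoonright n$. A *subsequence* of a string is obtained by deleting symbols. Logarithms are in base $2$. A sequence is *normal* if every string $x$ occurs in it with limiting frequency $\sigma^{-|x|}$.

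### 2.2 Multi-Pass and Two-Way Decompression

An *FST* $T=(Q,\delta,\nu,q_0)$ has a finite state set $Q$, a transition function $\delta:Q\times\Sigma\to Q$, an output function $\nu:Q\times\Sigma\to\Sigma^*$, and an initial state $q_0$. It reads a *program* $\pi\in\Sigma^*$ from left to right, and $T(\pi)$ is the concatenation of the strings printed by its steps.

A *$k$-pass FST* is a tuple $T=(T_1,\ldots,T_k)$ of FSTs, with
$$T(\pi)=T_1(\pi)\cdots T_k(\pi).$$

A *two-way FST (2FST)* has partial functions
$$\delta:Q\times(\Sigma\cup\{\vdash,\dashv\})\to Q\times\{-1,+1\},\qquad \nu:Q\times(\Sigma\cup\{\vdash,\dashv\})\to\Sigma^*$$
with the same domain. It starts in state $q_0$ on the first cell of the tape $\vdash\pi\dashv$. Each step prints a string, changes the state, and moves the head. The run is *accepting* if the head leaves the tape on the right. In that case $T(\pi)$ is the string printed, and otherwise $T(\pi)$ is undefined. Every $k$-pass FST computes the same function as some 2FST.

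A machine of any of these kinds is *information lossless (IL)* if its output and final state determine its program. For a $k$-pass FST, all $k$ final states are used. The *ambiguity* of $T$ is
$$\mathrm{amb}_T(n)=\max_{x\in\Sigma^n}\bigl|\{\pi \mid T(\pi)=x\}\bigr|.$$
We call $T$ *nearly lossless* if $\mathrm{amb}_T(n)$ is finite for every $n$ and is at most $2^{o(n)}$. An IL machine has bounded ambiguity, so it is nearly lossless.

Fix a standard binary representation of machines, and let $|T|$ be the length of the representation of $T$. Following [6], for a class $\mathcal C$ of machines define
$$\mathrm D^s_{\mathcal C}(x)=\min\{\,|\pi| \mid (\exists T\in\mathcal C)\ |T|\leq s\text{ and }T(\pi)=x\,\},$$
with $\min\emptyset=\infty$, and
$$\dim_{\mathcal C}(S)=\lim_{s\to\infty}\liminf_{n\to\infty}\frac{\mathrm D^s_{\mathcal C}(S\upharpoonright n)}{n},\qquad \mathrm{Dim}_{\mathcal C}(S)=\lim_{s\to\infty}\limsup_{n\to\infty}\frac{\mathrm D^s_{\mathcal C}(S\upharpoonright n)}{n}.$$
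The subscripts $\mathrm{FS}$, $k\mathrm P$, and $\mathrm{2W}$ denote one-way, $k$-pass, and two-way machines. The prefixes $\mathrm{IL}$ and $\mathrm{NL}$ restrict a class to its IL and nearly lossless members.

The quantity $\dim_{\mathrm{FS}}(S)$ is the finite-state dimension of $S$ [6, Theorem 3.11], and it equals $1$ exactly when $S$ is normal [13, 2]. We use these two facts only to conclude that our example is normal.

## 3 Information Loss and Multi-Pass Decompression

The first lemma limits what $k$ lossy passes can gain. Its proof is a standard block coding argument.

**Lemma 3.1.** *For all $S\in\Sigma^\infty$ and $k\geq1$,*
$$\dim_{\mathrm{ILFS}}(S)\leq k\dim_{k\mathrm P}(S)\qquad\text{and}\qquad\mathrm{Dim}_{\mathrm{ILFS}}(S)\leq k\,\mathrm{Dim}_{k\mathrm P}(S).$$

*Proof.* Fix $s$, and consider the finitely many FSTs that occur as passes of $k$-pass FSTs of size at most $s$. Let $w\geq2$. For $y\in\Sigma^w$, let $m(y)$ be the least length of an input on which one of these FSTs, started in some state, prints a string containing $y$. Put $m(y)=w$ if there is no such input of length at most $w$.

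On a shortest such input, $y$ begins within the output of the first step. Hence at most $C\sigma^m$ strings have $m(y)=m$, where $C$ does not depend on $w$. It follows that $\sum_y\sigma^{-m(y)}\leq Cw$. By Kraft's theorem, $\Sigma^w$ has a prefix code with lengths $m(y)+O(\log w)$.

We may take this code to be complete without lengthening any codeword. Indeed, if the longest codeword has length $l$, the slack in Kraft's inequality is a multiple of $(\sigma-1)\sigma^{-l}$, because $\sigma^w\equiv1\pmod{\sigma-1}$. So a longest codeword can be shortened whenever the slack is positive. The decoder of a complete code, whose states are the proper prefixes of codewords, is an IL FST. For each string $u$ with $|u|<w$, so is the variant with a new initial state that also prints $u$ at the start.

Let $n\geq w$, and write $S\upharpoonright n=uy_1\cdots y_t$ with $|u|<w$ and $|y_i|=w$. Suppose that a $k$-pass FST of size at most $s$ prints this string from $\pi$. It takes $k|\pi|$ steps. All but at most $k-1$ of the $y_i$ are printed within one pass, and the ranges of steps printing consecutive $y_i$ overlap in at most one step. Thus $\sum_i m(y_i)\leq k|\pi|+t+kw$. For some $s'$ independent of $n$, we obtain
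$$\mathrm D^{s'}_{\mathrm{ILFS}}(S\upharpoonright n)\leq k\,\mathrm D^s_{k\mathrm P}(S\upharpoonright n)+O\!\left(\frac{n\log w}{w}\right)+kw.$$
Divide by $n$, and let $n$, $w$, and $s$ tend to infinity in that order. $\square$

We now construct the sequence. Each position will receive a *label*, and positions with equal labels will hold equal symbols.

Call the integers $p\geq16$ *base indices*. For $e\geq1$, let $r(e)$ be the largest power of two not exceeding $\max\{1,\frac13\log e\}$. Define
$$f(p)=\left\lfloor\log\frac{p}{\log p}\right\rfloor,\qquad e(p)=\max\{\,e \mid 1\leq e\leq f(p),\ e\equiv p \pmod{r(e)}\,\}.$$
The maximum exists because $e=1$ always qualifies. The label of $p$ is
$$\bigl(e(p),\ p\bmod 2^{e(p)}\bigr).$$
Informally, the labels are almost periodic, and a vanishing fraction of them is renewed each time $p$ doubles.

Let $c(p)=\lfloor\log^4p\rfloor$. Lay out the positions of the sequence by doing the following for $p=16,17,\ldots$ in turn.

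1. For each $j\geq0$ such that $c(p)^{2\cdot5^j}$ divides $p$, append $c(p)^{5^j}$ *noise positions*. They form a *gap of level $j$ before $p$*. Every noise position has a label used nowhere else.
2. Append one position carrying the label of $p$. We identify this position with the base index $p$.

*Segment $c$* consists of the base indices with $c(p)=c$ and the gaps before them. It is an interval of positions.

The layout and the labels are deterministic. Assign to each label an independent, uniformly random symbol of $\Sigma$. From now on, $S$ denotes the resulting sequence.

**Lemma 3.2.** *The following hold for every assignment of symbols.*

1. *Only $o(n)$ of the first $n$ positions are noise.*
2. *If $p$ is sufficiently large and $p'>p$ has the same label, then $p'-p$ is divisible by a power of two that is at least $p/\log^2p$. Moreover, $p$ and $p'$ lie in different segments.*
3. *For each fixed $k$, there are strings $u_n$ of length $n/k-o(n)$ such that $u_n^k$ is a subsequence of $S\upharpoonright n$.*

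*Proof.* (1) Consider the base indices up to $p$. They lie in at most $\log^4p$ segments, and the gaps before them have length at most $\sqrt p$. If segment $c$ contains $M$ of these indices, its gaps of level $j$ contribute at most $Mc^{-5^j}+c^{5^j}$ positions. Summing over the levels that occur gives $O(M/c+\sqrt p)$. The sum over all segments is $o(p)$.

(2) Let $i=f(p)$. For large $p$, the function $r$ changes value at most once on $[i-2r(i),i]$. It is therefore constant, with value at most $r(i)$, on some $r(i)$ consecutive integers in this range. One of these integers $e$ satisfies $e\equiv p\pmod{r(e)}$. Hence
$$e(p)\geq i-2r(i)\geq\log p-\tfrac53\log\log p-1,$$
so $2^{e(p)}\geq p/\log^2p$ for large $p$. This power of two divides $p'-p$. Consequently, for large $p$,
$$\log^4p'-\log^4p\geq4\log^3p\cdot\log\left(1+\frac1{\log^2p}\right)>1.$$

(3) Fix $0<\epsilon<1$. Let $m$ be the last base index in $S\upharpoonright n$, so that $m=n-o(n)$ by (1). Let $i=f(\lceil\epsilon m\rceil)$. Then $2^i=o(n)$ and $f(m)-i=O(1)$.

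Call $p\in[\epsilon m,m]$ *stable* if $e(p)\leq i$. An unstable $p$ satisfies $p\equiv e\pmod{r(e)}$ for one of the $O(1)$ values $e\in(i,f(m)]$. Since $r(e)\to\infty$, there are $o(n)$ unstable indices. For stable $p$, the number $e(p)$ is the largest $e\leq i$ with $e\equiv p\pmod{r(e)}$. Thus the label of a stable $p$ depends only on $p\bmod2^i$.

Choose $k$ adjacent ranges in $[\epsilon m,m]$ whose common length is a multiple of $2^i$ and is $(1-\epsilon)n/k-o(n)$. Delete from all $k$ ranges every offset that is unstable in at least one of them. What remains of each range spells the same string, of length $(1-\epsilon)n/k-o(n)$. Since $\epsilon$ was arbitrary, (3) follows. $\square$

The next lemma shows that a small linear loss of information is enough to exploit these repetitions.

**Lemma 3.3.** *For all $k\geq1$ and $\epsilon>0$, there is a $k$-pass FST $T$ with $\mathrm{amb}_T(n)=O(2^{\epsilon n})$ that, for all large $n$, prints $S\upharpoonright n$ from a program of length at most $(1/k+\epsilon)n$.*

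*Proof.* Fix a large integer $w$. The machine parses its program into instructions of two kinds.

- A *shared instruction* is $0y$ with $y\in\Sigma^w$. Every pass prints $y$.
- A *general instruction* is a nonzero symbol followed by a fixed-length name of a tuple $(y_1,\ldots,y_k)$, where $|y_i|\leq2w$ and $\sum_i|y_i|\geq w$. Pass $i$ prints $y_i$.

Use the least possible name length, and assign all strings of that length to tuples so that each tuple has between $1$ and $\sigma$ names. An unfinished instruction prints nothing.

By Lemma 3.2(3), $S\upharpoonright n=x_1\cdots x_k$, where $u_n$ is a subsequence of every $x_i$. We can build $(x_1,\ldots,x_k)$ from left to right using $|u_n|$ operations that append one symbol to all $k$ strings and $o(n)$ operations that append a symbol to just one. Divide the operations into consecutive groups of size $w$, with a last group of size between $w$ and $2w$. All but $o(n)$ groups can be encoded by shared instructions, and the others by general instructions. The program has length at most $(1+1/w)n/k+o(n)$.

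Each complete instruction prints at least $w$ symbols in total, so a program for $x\in\Sigma^n$ contains at most $n/w$ of them. Given $x$, the program is determined by its unfinished tail and by the following data for each instruction: its kind and, if it is general, the lengths $|y_i|$, the leading symbol, and which of the at most $\sigma$ names is used. Therefore
$$\mathrm{amb}_T(n)=O\Bigl(\bigl(1+\sigma^2(2w+1)^k\bigr)^{n/w}\Bigr).$$
Both assertions follow by taking $w$ large enough. $\square$

## 4 Lossless Two-Way Decompression

Fix a nearly lossless 2FST $T=(Q,\delta,\nu,q_0)$, and let $K=2|Q|$. In this section, the constants and rates hidden in asymptotic notation depend only on $T$.

An accepting run repeats no configuration. So at most $|Q|$ steps are executed in each cell, and $O(1)$ symbols are printed there. A *piece* of an interval $I$ of cells is a maximal sequence of consecutive steps executed in $I$. Each piece prints an interval of output positions. It ends with a step in one of the two end cells of $I$, so $I$ has at most $K$ pieces. A *through piece* enters $I$ on one side and leaves on the other.

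A *coloring* of an accepting run is a nondecreasing map from its steps to $\{1,\ldots,K\}$. Colors will let us count the output of different pieces separately. The *crossing sequence* at a boundary between cells lists, in order of time, the new state and the color of each step that crosses the boundary. The two outer boundaries of the tape receive special marks.

Let $G$ be the following finite directed multigraph. Its vertices are the crossing sequences that occur in colored accepting runs. Its edges are the triples
$$(\text{left crossing sequence},\ \text{tape symbol},\ \text{right crossing sequence})$$
that occur at cells of such runs. An interval of cells gives a path $\gamma$ in $G$. The path determines the pieces of the interval, with their outputs and colors. Write $|\gamma|$ for its number of edges, $\|\gamma\|$ for the number of symbols printed, and $\|\gamma\|_a$ for the number printed by steps of color $a$.

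Two accepting runs can be spliced at equal crossing sequences [8]. Splicing keeps the coloring nondecreasing, since any two consecutive steps are both recorded in one edge. Hence every path of $G$ extends to the path of a colored accepting run. We fix such extensions on the left and right, depending only on the end vertices of the path.

A *component* is a strongly connected component of $G$ that has at least one edge. Any path has only $O(1)$ edges that lie in no component.

The following lemma is the only place where the bound on ambiguity is used.

**Lemma 4.1.** *Every path $\gamma$ satisfies $|\gamma|=O(\|\gamma\|+1)$. Moreover, each component $H$ carries a Markov chain, giving positive probability to every edge, such that every path $\gamma$ in $H$ satisfies*
$$\sigma^{-\|\gamma\|}=O(P(\gamma)),$$
*where $P(\gamma)$ is the product of the probabilities of its edges.*

*Proof.* If some cycle printed nothing, repeating it would give infinitely many programs with the same output length. This contradicts the finiteness of $\mathrm{amb}_T$, and the first assertion follows.

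A path in $H$ with $\|\gamma\|=m$ extends to a colored accepting run with $m+O(1)$ output symbols. That run and the end vertices determine the path. There are at most $\sigma^m2^{o(m)}$ possible programs. Each has $O(m+1)$ steps, and hence polynomially many colorings. So there are at most $\sigma^m2^{o(m)}$ such paths.

Let $A$ be the matrix indexed by the vertices of $H$ whose $(x,y)$ entry is the sum of $\sigma^{-\|\xi\|}$ over the edges $\xi$ from $x$ to $y$. A path with $\tau$ edges prints $O(\tau)$ symbols. By the count above, the entries of $A^\tau$ sum to at most $2^{o(\tau)}$. Thus the spectral radius $\mu$ of $A$ satisfies $0<\mu\leq1$.

By the Perron–Frobenius theorem, $Ah=\mu h$ for a positive vector $h$. Give an edge $\xi$ from $x$ to $y$ the probability $\sigma^{-\|\xi\|}h(y)/(\mu h(x))$. For a path $\gamma$ from $x$ to $y$, this yields
$$P(\gamma)=\sigma^{-\|\gamma\|}\mu^{-|\gamma|}\frac{h(y)}{h(x)}=\Omega\bigl(\sigma^{-\|\gamma\|}\bigr).\qquad\square$$

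For each component $H$, choose a nonempty path $z_H$ in $H$ with as few through pieces as possible. Define the *speed* $v_a$ of color $a$ in $H$ to be the mean of $\|\xi\|_a$ over edges $\xi$ under the stationary chain. It is positive whenever some edge of $H$ prints a symbol of color $a$.

There is a constant $0<\alpha\leq1$ such that, from any starting vertex, a random path $\gamma$ of length $\tau\geq1$ satisfies, for all $t>0$,
$$\Pr[\gamma\text{ does not contain }z_H]=O(2^{-\alpha\tau}),\qquad \Pr\bigl[\,\bigl|\|\gamma\|_a-v_a\tau\bigr|>t\,\bigr]=O(2^{-\alpha t^2/\tau}).\tag{4.1}$$
Both bounds are standard for finite irreducible chains. For the first, the chain traverses $z_H$ within a bounded number of steps with probability bounded away from zero. For the second, the Poisson equation gives a function $\phi$ on vertices such that $\|\gamma\|_a-v_a\tau+\phi(\text{last vertex of }\gamma)$ is a martingale with bounded differences, and Azuma's inequality applies.

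Given a run with output $S\upharpoonright n$ and an interval $I$ of cells, let $\mathrm{rep}(I)$ be the number of positions printed in $I$ minus the number of distinct labels among them. The next lemma says that an interval with few repeated labels must behave like a typical path of the chain.

**Lemma 4.2.** *There is a constant $C$ such that, with probability $1$, the following holds for all large $n$. Take any colored accepting run with output $S\upharpoonright n$, and any interval $I$ of $\tau\geq1$ cells whose path $\gamma$ lies in a component $H$. Put $R=\mathrm{rep}(I)+\log n$. Then:*

1. $\|\gamma\|\leq\tau+CR$;
2. *if $\tau>CR$, then $\gamma$ contains $z_H$;*
3. $\bigl|\|\gamma\|_a-v_a\tau\bigr|\leq C\sqrt{\tau R}$ *for every color $a$.*

*Proof.* Let $C\geq1$. Fix $n$, $H$, $\tau$, and a value $\rho\leq n$ of $\mathrm{rep}(I)$. By Lemma 4.1 we may assume $\tau=O(n)$. Let $F$ be the set of paths of length $\tau$ in $H$ that violate one of the conclusions for $R=\rho+\log n$. We claim that
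$$\sum_{\gamma\in F}\sigma^{-\|\gamma\|}\leq n^{O(1)}2^{-\alpha CR},\tag{4.2}$$
where the exponent $O(1)$ does not depend on $C$.

For paths violating (2) or (3), this follows from Lemma 4.1 and (4.1). For (1), the tape symbols and end vertices of a path determine its extended program, whose run has $n^{O(1)}$ colorings. So there are at most $n^{O(1)}\sigma^\tau$ paths of length $\tau$. Each one violating (1) contributes at most $\sigma^{-\tau-CR}$. This proves (4.2).

For a given $\gamma$, there are at most $(n+1)^K$ ways to place the outputs of its pieces in disjoint intervals among the first $n$ positions. If a placement covers exactly $\|\gamma\|-\rho$ distinct labels, then $S$ agrees with it with probability at most $\sigma^{\rho-\|\gamma\|}$. The probability of a violation with the chosen parameters is therefore at most
$$n^{O(1)}\sigma^\rho\,2^{-\alpha C(\rho+\log n)}.$$
For large $C$, the sum of this bound over $H$, $\tau$, and $\rho$ is $O(n^{-2})$. The Borel–Cantelli lemma completes the proof. $\square$

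The rest of the argument is deterministic. Assume that $S$ satisfies Lemma 4.2, let $n$ be large, and fix an accepting run with output $S\upharpoonright n$. Define
$$N=\lfloor\log^4n\rfloor,\qquad g_j=N^{5^j},\qquad d_j=g_j^2,\qquad \ell=g_{K+1},\qquad L=d_{K^2+K+2}.$$
Both $\ell$ and $L$ are bounded by fixed powers of $\log n$, and $\ell$ divides $L$.

Call a position *old* if it is less than $n/2^{\sqrt{\log n}}$. By Lemma 3.2(1), every other position of $S\upharpoonright n$ lies in a segment $c=(1+o(1))N$. In such a segment, for each fixed $j$, the gaps of level $j$ have length $(1+o(1))g_j$ and recur every $(1+o(1))d_j$ base indices.

Cut the tape into *windows* of $L$ cells, the last possibly shorter. A window is *good* if:

- it has full length;
- its path under the constant coloring $1$ lies in a component;
- it prints neither an old position nor the first position of a segment.

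There are $O(n/2^{\sqrt{\log n}}+N)$ other windows, each printing $O(L)$ symbols. Hence
$$\text{the good windows print }n-o(n)\text{ symbols in total.}\tag{4.3}$$
Each piece of a good window prints within a single segment.

Cut each good window into *blocks* of $\ell$ cells, numbered from left to right. Call a piece of the window *rightward* if, after executing a step in block $B$, it never executes a step in a block numbered less than $B-1$. Define *leftward* symmetrically. The following lemma shows that the gaps rule out long zigzags.

**Lemma 4.3.** *Every piece of a good window is rightward or leftward.*

*Proof.* Let $J$ be a good window, and let $H$ be its component under the constant coloring. We first show that the path of every block contains $z_H$.

Say that an interval *hosts* a gap if one of its pieces prints the whole gap. Starting with a block $I_0$, form nested intervals as follows. If $I_i$ hosts a gap of level $K-i$, take the steps strictly between those printing the first and last symbols of this gap. Let $I_{i+1}$ be the set of cells in which they are executed. These steps are consecutive and print $\Omega(g_{K-i})$ symbols. So $I_{i+1}$ is a subinterval of $I_i$ of length $\Omega(g_{K-i})$.

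Different gaps give disjoint sets of steps, so at least $i$ steps are executed in each cell of $I_i$. The process therefore stops at some $i\leq|Q|$. Put $j=K-i\geq1$. Then $|I_i|=\Omega(g_{j+1})$, and $I_i$ hosts no gap of level $j$.

Each piece of $I_i$ consequently prints $O(d_j)$ base indices, so only $O(d_j)$ cells of $I_i$ print any. Some subinterval of length $\Omega(g_{j+1}/d_j)=\Omega(N)$ thus prints nothing but noise. It has $\mathrm{rep}=0$. Since $N/\log n\to\infty$, its path contains $z_H$ by Lemma 4.2(2).

Let $z_H$ have $t$ through pieces, and consider any occurrence $Z$ of it in $J$. By the choice of $z_H$, the window $J$ has at least $t$ through pieces. Each contains a through piece of $Z$ in its own direction. This accounts for all the through pieces of $Z$. Therefore a through piece of $J$ never crosses $Z$ in the opposite direction, and the other pieces of $J$ never cross $Z$ at all.

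Every block contains an occurrence of $z_H$. So a through piece of $J$ never crosses a whole block against its own direction, and the other pieces never cross a whole block. $\square$

A *link* is a pair of distinct base indices with the same label that are printed in the same block. For any block, $\mathrm{rep}$ is at most its number of links.

By Lemma 3.2(2), the ends of a link lie in different segments, and hence are printed by different pieces of the window. Moreover, **all links between two given pieces have the same difference of base indices**. Indeed, two such differences are within $O(L)$ of each other, and by Lemma 3.2(2) they are divisible by a common power of two that is at least $\sqrt n$. In particular, every block has $O(\ell)$ links.

The next lemma shows that no two pieces can stay aligned for long.

**Lemma 4.4.** *Every good window contains $o(L)$ links.*

*Proof.* Fix a good window. Color the run so that the $a$th piece of the window, in order of time, has color $a$. We refer to pieces by their colors. Discard the $O(1)$ blocks that, under this coloring, contain an edge lying in no component. They have $O(\ell)$ links in total. The remaining blocks form $O(1)$ intervals, called *stretches*, and the path of each stretch lies in one component.

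We prove the following statement by induction on $m$.

> Let $0\leq m\leq K^2$ and $j=K+1+m$. Let $U$ be an interval of whole blocks within a stretch, with $|U|$ cells. If at most $m$ pairs of pieces have a link in $U$, then $U$ contains $O\bigl(d_j(1+|U|/d_{j+1})\bigr)$ links.

For $m=K^2$ we have $d_{j+1}=L$. The statement then gives $O(d_j)=o(L)$ links in each stretch, which proves the lemma.

The case $m=0$ is trivial. Let $m\geq1$. It suffices to bound the links in $U$ between one pair of pieces $a,b$ having such a link. Since these links have a common difference, $a$ and $b$ print them in the same order. If one piece is rightward and the other leftward, the block numbers of any two of these links differ by at most one. There are then $O(\ell)=O(d_j)$ links. So, reversing the numbering of the blocks if necessary, assume that both pieces are rightward.

*Choosing the slower piece.* The pieces print in different segments $c_a$ and $c_b$, both $(1+o(1))N$. Their speeds $v_a,v_b$ in the component of the stretch are positive. Put
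$$\kappa=\frac{1+1/c_b}{v_b}-\frac{1+1/c_a}{v_a}.$$
If $v_a\neq v_b$, then $|\kappa|=\Omega(1)$, because only finitely many speeds occur in $G$. If $v_a=v_b$, then $|\kappa|=\Omega(N^{-2})$, because $c_a\neq c_b$. Exchanging the names if necessary, we have
$$\kappa>0\qquad\text{and}\qquad\kappa=\Omega(N^{-2}).\tag{4.4}$$

Name each link between $a$ and $b$ in $U$ by its base index $p$ in $b$. Its index in $a$ is $p+\theta$, for a fixed $\theta$. Say that a gap of $b$ is *at* $y$ if it is a gap before $y$, and that a gap of $a$ is *at* $y$ if it is a gap before $y+\theta$.

Between printing its first and last link, $b$ stays within one block of $U$. So the links lie in a range of $O(|U|)$ indices. Cut this range just before every $y$ at which $a$ or $b$ has a gap of level greater than $j$. Every such place also has a gap of level $j+1$, so this gives $O(1+|U|/d_{j+1})$ subranges. It is enough to show that two links in one subrange differ by at most $3d_j$. Suppose, for a contradiction, that two differ by more.

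*Choosing a gap.* The gaps of level $j$ in the two pieces have spacings $s_a=c_a^{2\cdot5^j}$ and $s_b=c_b^{2\cdot5^j}$. Both are $(1+o(1))d_j$, and $|s_a-s_b|=\Omega(d_j/N)$. Between the two links, $b$ has gaps of level $j$ at two places $y_0$ and $y_0+s_b$.

The multiple of $s_a$ nearest to $s_b$ is $s_a$ itself. Hence these two places cannot both be at distance less than $|s_a-s_b|/2$ from the progression $\{y \mid s_a\text{ divides }y+\theta\}$. Choose one of them, $y$, at distance $\Omega(d_j/N)$ from this progression.

Let $p$ be the largest link less than $y$, and let $p'$ be the smallest link at least $y$. They lie in the same subrange. Put $\Delta=p'-p$ and $\eta=N^{-3}$. Let $X_a$ be the distance in $S$ between the positions of $p+\theta$ and $p'+\theta$, and let $X_b$ be the distance between the positions of $p$ and $p'$. We estimate these distances in two ways.

*The estimate from the layout.* Each distance is $\Delta$ plus the total length of that piece's gaps at places in $(p,p']$. For $b$, the gaps of level $0$ and the gap at $y$ give
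$$X_b\geq(1+1/c_b)\Delta+(1-o(1))g_j.\tag{4.5}$$

For $a$, there are no gaps of level greater than $j$ in $(p,p']$. Level $0$ contributes at most $\Delta/c_a+c_a$. Each level $i$ with $1\leq i<j$ contributes $O(\Delta/g_i+g_i)$. By the choice of $y$, level $j$ contributes nothing unless $\Delta=\Omega(d_j/N)$. In that case it contributes $O(g_j(1+\Delta/d_j))=O(N\Delta/g_j)$. Since $g_1=N^5$, we get
$$X_a\leq(1+1/c_a)\Delta+O(\eta\Delta)+o(g_j).\tag{4.6}$$

*The estimate from the speeds.* Let the links $p$ and $p'$ be in blocks $B$ and $B'$. Let $U'\subseteq U$ consist of the blocks numbered from $B+2$ to $B'-2$, possibly none. Let $\gamma$ be its path, and put $\tau=|U'|$.

Since $b$ is rightward, a link at most $p$ lies in a block numbered at most $B+1$, and a link at least $p'$ lies in a block numbered at least $B'-1$. So $a$ and $b$ have no link in $U'$. By the induction hypothesis, the number $\Lambda$ of links of all pairs in $U'$ is $O(d_{j-1}(1+\tau/d_j))$.

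Apply Lemma 4.2(3) to each of the $\tau/\ell$ blocks of $U'$, and add the errors using the Cauchy–Schwarz inequality. This gives
$$\begin{aligned}\bigl|\|\gamma\|_a-v_a\tau\bigr|&=O\left(\sqrt{\tau\bigl(\Lambda+(\tau/\ell)\log n\bigr)}\right)\\&=O\left(\sqrt{\tau d_{j-1}}+\tau\sqrt{\frac{d_{j-1}}{d_j}+\frac{\log n}{\ell}}\right)\\&=O\left(\eta\tau+d_{j-1}/\eta\right).\end{aligned}$$
Here $d_{j-1}/\eta=N^3g_{j-1}^2=o(g_j)$. The same bound holds for $b$.

Because $a$ is rightward, everything it prints in $U'$ lies between its two link positions. Conversely, everything between those positions is printed in blocks $B-1,\ldots,B'+1$, at most six of which are outside $U'$. Thus $X_a=\|\gamma\|_a+O(\ell)$, and likewise for $b$. Since $j\geq K+2$, we have $\ell=o(g_j)$. Therefore
$$X_a=v_a\tau+O(\eta\tau)+o(g_j),\qquad X_b=v_b\tau+O(\eta\tau)+o(g_j).\tag{4.7}$$

*The contradiction.* The first equation of (4.7), together with (4.6), gives $\tau=O(\Delta)+o(g_j)$. Hence (4.7) implies
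$$\frac{X_b}{v_b}-\frac{X_a}{v_a}\leq O(\eta\Delta)+o(g_j).$$
On the other hand, (4.5) and (4.6) imply
$$\frac{X_b}{v_b}-\frac{X_a}{v_a}\geq\kappa\Delta-O(\eta\Delta)+\Omega(g_j).$$
By (4.4), $\eta=o(\kappa)$, so these inequalities are incompatible for large $n$. This completes the induction. $\square$

We can now prove the main theorem.

**Theorem 4.5.** *With probability $1$, the sequence $S$ has both of the following properties.*

1. *For every nearly lossless 2FST $T$, every $\epsilon>0$, and all sufficiently large $n$, every program $\pi$ with $T(\pi)=S\upharpoonright n$ satisfies $|\pi|\geq(1-\epsilon)n$.*
2. *For every $k\geq1$ and $\epsilon>0$, there is a $k$-pass FST of ambiguity $O(2^{\epsilon n})$ that, for all sufficiently large $n$, prints $S\upharpoonright n$ from a program of length at most $(1/k+\epsilon)n$.*

*Proof.* Part (2) is Lemma 3.3. There are countably many 2FSTs, so with probability $1$ the conclusion of Lemma 4.2 holds for all the nearly lossless ones. Fix such a machine $T$, and suppose that $T(\pi)=S\upharpoonright n$ with $n$ large.

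Apply Lemma 4.2(1), with the constant coloring, to each block of a good window. By Lemma 4.4, the values of $\mathrm{rep}$ on these blocks sum to $o(L)$. The number of symbols printed in the window is therefore at most
$$L+o(L)+O\bigl((L/\ell)\log n\bigr)=(1+o(1))L.$$
There are at most $(|\pi|+2)/L$ good windows. By (4.3),
$$n-o(n)\leq(1+o(1))(|\pi|+2),$$
which proves (1). $\square$

Together with Lemma 3.1, Theorem 4.5 determines the largest advantage that information loss can give.

**Theorem 4.6.** *For all $R\in\Sigma^\infty$ and $k\geq1$,*
$$\dim_{k\mathrm P}(R)\leq\dim_{\mathrm{IL}k\mathrm P}(R)\leq k\dim_{k\mathrm P}(R),$$
*and the same holds for $\mathrm{Dim}$. The factor $k$ is optimal. In fact, there is a normal sequence $S$ such that, for all $k\geq1$,*
$$\dim_{k\mathrm P}(S)=\frac1k,\qquad\dim_{\mathrm{2W}}(S)=0,\qquad\dim_{\mathrm{IL}k\mathrm P}(S)=\dim_{\mathrm{IL2W}}(S)=\dim_{\mathrm{NL2W}}(S)=1,$$
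*and the same equalities hold for $\mathrm{Dim}$.*

*Proof.* The first inequality is immediate. An IL FST becomes an IL $k$-pass FST when $k-1$ passes that print nothing are added. So the second inequality follows from Lemma 3.1.

Let $S$ satisfy Theorem 4.5. Each of the classes $\mathrm{ILFS}$, $\mathrm{IL}k\mathrm P$, $\mathrm{IL2W}$, and $\mathrm{NL2W}$ computes the identity function, and computes only functions of nearly lossless 2FSTs. Only finitely many machines have size at most $s$. Theorem 4.5(1) therefore shows that both dimensions of $S$ equal $1$ for each of these classes.

Lemma 3.1 now gives $\dim_{k\mathrm P}(S)\geq1/k$, while Theorem 4.5(2) gives $\mathrm{Dim}_{k\mathrm P}(S)\leq1/k$. Since 2FSTs simulate $k$-pass FSTs for every $k$, both two-way dimensions of $S$ are $0$. Finally, the case $k=1$ says that $\dim_{\mathrm{FS}}(S)=1$, so $S$ is normal. $\square$

The lower bound relies on each cell being visited a bounded number of times. We leave open whether it extends to lossless versions of the pebble transducers studied in [9], which do not have this property.
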